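\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\AM}{\mathsf{AM}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\val}{val}

\title{Randomized smoothing is nearly optimal among all certified defenses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear classifier is robust to adversarial perturbations, a one-line formula proves it. Certified defenses try to recover such proofs on more complex data by designing a model together with an efficient verifier. We determine how much robustness this must cost in the worst case. Unless the polynomial hierarchy collapses, there are binary classification tasks on $[-1,1]^d$ where an efficiently learnable ReLU network has perfect robust accuracy at $\ell_\infty$ radius $d^{-o(1)}$, yet no polynomial-time verifier certifies any polynomial-size model noticeably above chance at radius $d^{-1/2+\eta}$, for any $\eta>0$. The model may have any architecture, and the verifier may be randomized and may be handed a proof. Randomized smoothing attains radius $d^{-1/2-o(1)}$, so its well-known loss of $\sqrt d$ is shared by every certified defense. The same tasks show that the loss of Gaussian smoothing is optimal, up to a factor $d^{o(1)}$, in every symmetric norm. Our precise assumption, $\coNP\not\subseteq\AM$, is also necessary.
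\end{abstract}

\section{Introduction \& background}

A hypothesis $f:\R^d\to\R$ labels an input $x$ by the sign of $f(x)$. Given a loss $\ell$ and a set $U$ of perturbations, adversarial training~\citep{madry} minimizes the average, over labeled examples $(x,y)$, of
\begin{equation}\label{eq:inner}
\max_{\delta\in U}\ \ell(f(x+\delta),y).
\end{equation}
If $f(x)=\langle\theta,x\rangle$ and $U$ is the $\ell_\infty$ ball of radius $\epsilon$, the worst margin is $y\langle\theta,x\rangle-\epsilon\|\theta\|_1$. This formula underlies the theory of robustness on Gaussian data~\citep{schmidt}. Hayes~\citep{hayes} used it to exhibit a property of that setting which disappears on CIFAR-10, and warned against assuming that lessons from linear models carry over.

One such lesson is that robustness can be \emph{proved} whenever it holds. For neural networks, evaluating \eqref{eq:inner} is NP-hard~\citep{katz}. The standard response is to change the model, training one for which some efficient upper bound on \eqref{eq:inner} is good enough. Hardness of verifying a given network does not rule this out. We ask how much robustness must be given up when both the model and the bound can be chosen freely.

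\medskip\noindent\textbf{Data model.} A \emph{task} is a distribution on $[-1,1]^d\times\{\pm1\}$ with rational inputs and equally likely labels.

\medskip\noindent\textbf{Threat model.} A \emph{threat set} is a nonempty $U\subseteq\R^d$ that is closed under permuting coordinates, changing their signs and decreasing their absolute values. Examples are the $\ell_p$ balls, the $\ell_0$ balls, and the balls of any \emph{symmetric norm}, meaning a norm invariant under permutations and sign changes. We measure $U$ by
\[
\rad(U)=\sup\{\|\delta\|_2:\ \delta\in U\cap[-1,1]^d\}\le\sqrt d .
\]
We say $f$ is \emph{robust} to $U$ at $(x,y)$ if $yf(x+\delta)>0$ for all $\delta\in U$.

\medskip\noindent\textbf{Hypothesis model.} A \emph{model} is an arbitrary bit string $g$, and its size is its length. A \emph{verifier} is a polynomial-time algorithm that takes $(g,x,y)$, tosses public coins, receives a proof of polynomial length, tosses further coins, and accepts or rejects. Let $\val(g,x,y)$ be its acceptance probability when the proof is chosen optimally. It \emph{certifies} $(x,y)$ if $\val(g,x,y)\ge2/3$. The \emph{certified accuracy} of $g$ is the probability that an example is certified. The verifier is \emph{sound} for $U$ if
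\begin{equation}\label{eq:sound}
\min\{\val(g,x,y),\ \val(g,x',-y)\}\le 1/3
\end{equation}
for all $g$, all $y$, and all rational $x,x'\in[-1,1]^d$ with $x'-x\in U$.

\medskip
Condition \eqref{eq:sound} follows from the usual notion of soundness, because no classifier is robust at both $(x,y)$ and $(x',-y)$. The definition covers interval bounds, linear and semidefinite relaxations, Lipschitz bounds, branch and bound with polynomially many nodes, and randomized smoothing. It places no limit on the data or time used to find the model or the proof.

Randomized smoothing~\citep{lecuyer,cohen} turns every robust network into a certified model, but it shrinks the $\ell_2$ or $\ell_\infty$ radius by a factor of about $\sqrt d$. Blum et al.~\citep{blum}, Kumar et al.~\citep{kumar}, Yang et al.~\citep{yang} and Hayes~\citep{hayes2} showed, under various assumptions, that changing the noise does not repair the decay of its $\ell_\infty$ guarantee with dimension. Their arguments concern smoothing only, and leave room for a different method that does better.

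\medskip\noindent\textbf{Contributions.} We show that in the worst case there is no such method. Below, $\AM$ is the class of languages with constant-round public-coin interactive proofs~\citep{babai}. If $\coNP\subseteq\AM$, the polynomial hierarchy collapses to its second level~\citep{bhz}.

\begin{theorem}\label{thm:main}
Assume $\coNP\not\subseteq\AM$. For infinitely many $d$ there are a task $\cD_d$ and a ReLU network $f_d$ of size $d^{O(1)}$ such that the following hold for every $\eta>0$.
\begin{enumerate}
\item[(a)] For all but finitely many of these $d$, the network $f_d$ is robust, at every point in the support of $\cD_d$, to every threat set with $\rad(U)\le d^{1/2-\eta}$.
\item[(b)] Let $c\ge1$, and consider any verifier that is sound, in every large dimension $d$, for some threat set with $\rad(U)\ge d^{\eta}$. For all but finitely many of these $d$, every model of size at most $d^c$ has certified accuracy at most $\frac12+d^{-c}$ on $\cD_d$.
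\end{enumerate}
Conversely, if such tasks and networks exist, then $\coNP\not\subseteq\AM$.
\end{theorem}

The tasks can be sampled efficiently, and a network satisfying (a) can be learned in polynomial time from $d$ examples (Proposition~\ref{prop:robust}). Thus certification is the only obstacle. Proposition~\ref{prop:norms} converts the theorem into matching bounds for all symmetric norms, including these:

\begin{center}
\begin{tabular}{lll}
\toprule
Norm & Robust radius of $f_d$ & Best certifiable radius, attained by smoothing\\
\midrule
$\ell_1$ & $d^{1-o(1)}$ & $d^{\pm o(1)}$\\
$\ell_2$ & $d^{1/2-o(1)}$ & $d^{\pm o(1)}$\\
$\ell_\infty$ & $d^{-o(1)}$ & $d^{-1/2\pm o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

The theorem also limits training objectives. Any polynomial-time upper bound on \eqref{eq:inner} for the zero-one loss gives a verifier, which accepts when the bound is below one. For threat sets with $d^\eta\le\rad(U)\le d^{1/2-\eta}$, every such objective therefore has expected value at least $\frac12-o(1)$ at every polynomial-size model, although the true adversarial loss of $f_d$ is zero.

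\section{Further background}

Earlier barriers to certification fix either the network or the method. Katz et al.~\citep{katz} and Weng et al.~\citep{weng} prove hardness of computing and approximating the robust radius of a given network. Goldwasser et al.~\citep{gkvz} plant undetectable adversarial examples in a model. In each case the defender may still use another model. Salman et al.~\citep{salman}, Baader et al.~\citep{baader24} and Mao et al.~\citep{mao} establish limits of particular convex relaxations, and Wang et al.~\citep{wang} show that constructing networks suited to interval analysis is hard. In each case the defender may still use another verifier.

On the positive side, networks certifiable by intervals are universal approximators~\citep{baader20}. Goujon~\citep{goujon} and Murari et al.~\citep{murari} recently proved that spectrally constrained networks approximate all $1$-Lipschitz maps. Our result is consistent with these theorems, which do not give polynomial size bounds. It shows that on our tasks no efficient certificate can come with one.

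Bubeck et al.~\citep{bubeck} and Degwekar et al.~\citep{degwekar} give tasks on which robust classifiers are hard to learn or to evaluate. We follow them in building tasks from error-correcting codes, but our robust classifier is easy both to learn and to evaluate.

Our main technical step is a reduction to the nearest codeword problem, whose inapproximability goes back to Arora et al.~\citep{abss}. Hardness within a polynomial factor was obtained in~\citep{openai} through power sums in characteristic two, an idea we also use. We claim no priority for the inapproximability statement implicit in Proposition~\ref{prop:code}. What we need in addition is that every negative instance comes with an \emph{efficient decoder} for nearly linearly many errors. The substitution $Y_i\mapsto Y^{h^i}$ is borrowed from Parvaresh and Vardy~\citep{pv} and Guruswami et al.~\citep{guv}, and the decoder uses classical error locators~\citep{massey,pellikaan}. The role of smoothing parallels that of the Goldreich--Goldwasser protocol for lattice problems~\citep{gg}. We prove all the coding results we use.

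\section{Smoothing certifies any robust network at a smaller radius}

We first record the benchmark, which is a standard consequence of Gaussian smoothing~\citep{cohen}. For a symmetric norm, put
\[
R=\|(1,\dots,1)\|,\qquad \iota=\min_{\|\delta\|_2=1}\|\delta\|,\qquad S=R/\iota .
\]
For $\ell_p$ this gives $S=d^{\max(1/2,\,1/p)}$.

\begin{prop}\label{prop:smooth}
Let $\kappa=1+\sqrt{2\ln(200d)}$. Given a rational $\sigma>0$, there is a verifier, sound for the $\ell_2$ ball of radius $\sigma/2$, that certifies the smoothing of a network $f$ wherever $f$ is robust at $\ell_\infty$ radius $\kappa\sigma$. Hence, in any symmetric norm, robustness at radius $r$ yields a certificate at radius $\Omega(r/(S\sqrt{\log d}))$.
\end{prop}

\begin{proof}
Add $\mathcal N(0,\sigma^2I)$ to $x$ and round each coordinate to the nearest multiple of $\sigma$. The result $\tilde x$ can be sampled in polynomial time with negligible error in total variation. Let $p_y(x)=P(yf(\tilde x)>0)$. The verifier draws $100$ copies of $\tilde x$ and accepts if at least $80$ satisfy $yf(\tilde x)>0$.

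If $p_y(x)\le0.7$, Hoeffding's inequality bounds the acceptance probability by $e^{-2}<1/3$. Two Gaussians of covariance $\sigma^2I$ whose means are within $\sigma/2$ have total variation distance below $0.2$. So if $p_y(x)>0.7$, then $p_y>1/2$ throughout the ball, and \eqref{eq:sound} follows. Also $\|\tilde x-x\|_\infty\le\kappa\sigma$ with probability at least $0.99$, so robust points are certified.

Finally, the ball of radius $r$ contains the $\ell_\infty$ ball of radius $r/R$, and the ball of radius $\iota\sigma/2$ lies in the $\ell_2$ ball of radius $\sigma/2$.
\end{proof}

\section{A code can be decodable exactly when a system of equations has no solution}

A natural first attempt at a lower bound adds a hidden trigger to a robust linear classifier, flipping its output when the input encodes a solution of some hard problem. The defender can simply discard the trigger. We need the existence of a solution to destroy the robustness of \emph{every} classifier, and its absence to make one explicit classifier robust. We first arrange this for bit flips.

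Let $\varphi$ be a system of equations over $\F_2$ of the form
\[
a_\emptyset+\sum_{l,l'\in[n]}a_{ll'}w_lw_{l'}=0 .
\]
Linear terms are included, since $w_l^2=w_l$. Deciding whether such a system is satisfiable is NP-complete~\citep{gj}. After discarding linearly dependent equations, at most $n^2+1$ remain.

Let $\K$ be a finite field of characteristic two, and let $\beta_1,\dots,\beta_n\in\K$ be linearly independent over $\F_2$. Let $I$ be the set of words of length at most two over $[n]$, including the empty word $\emptyset$. A \emph{tuple} $t=(t^\nu)_{\nu\in I}$ consists of sequences $t^\nu=(t^\nu_j)_{j\ge0}$ in $\K$. Its \emph{defects} are the following sequences, indexed by $j$:
\begin{align}
&\sqrt{t^\nu_{2j}}-t^\nu_j &&\text{for each }\nu\in I,\label{eq:d1}\\
&t^\nu_{j+1}-\textstyle\sum_l\beta_l\,t^{\nu l}_j &&\text{for each $\nu$ of length at most one},\label{eq:d2}\\
&a_\emptyset t^\emptyset_j+\textstyle\sum_{l,l'}a_{ll'}t^{ll'}_j&&\text{for each equation of }\varphi.\label{eq:d3}
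\end{align}
Square roots are unique and additive in $\K$ and in its algebraic closure $\overline\K$. The defects are therefore $\F_2$-linear in $t$.

\begin{example}\label{ex:honest}
Suppose $w$ solves $\varphi$. Put $w_\emptyset=1$, $w_{ll'}=w_lw_{l'}$ and $\alpha=\sum_l\beta_lw_l$. Then all defects of the tuple $t^\nu_j=w_\nu\alpha^j$ vanish, and $t^\emptyset_0=1$. Here and below $0^0=1$.
\end{example}

We now prove a converse for all tuples that satisfy a linear recurrence. A polynomial $P=\sum_iP_iY^i$ acts on a sequence by $(P\cdot t)_j=\sum_iP_it_{i+j}$, and \emph{annihilates} it if $P\cdot t=0$. A sequence annihilated by $P\neq0$ is determined by its first $\deg P$ terms.

\begin{prop}\label{prop:seq}
Let $r$ be a tuple whose sequences are all annihilated by a nonzero $P\in\K[Y]$.
\begin{enumerate}
\item[(a)] $P$ annihilates every defect of $r$.
\item[(b)] If all defects of $r$ vanish and $\varphi$ is unsatisfiable, then $r^\emptyset=0$.
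\item[(c)] Let $P'\in\K[Y]$ be the monic polynomial of least degree that annihilates all defects of $r$. Then $P'$ divides $P$, and some tuple annihilated by $P'$ has the same defects as $r$.
\end{enumerate}
\end{prop}

\begin{proof}
For $\alpha\in\overline\K$, let $b_{\alpha,k}(j)$ be the coefficient of $X^k$ in $(\alpha+X)^j$. Then $(Y-\alpha)\cdot b_{\alpha,k}=b_{\alpha,k-1}$, with $b_{\alpha,-1}=0$. These sequences are thus Jordan chains of the shift, and are linearly independent. By counting dimensions, those with $k$ less than the multiplicity of $\alpha$ in $P$ form a basis of the $\overline\K$-valued sequences annihilated by $P$. The terms $\sum_k\gamma_kb_{\alpha,k}$ in the expansion of a sequence form its \emph{$\alpha$-part}. The largest $k$ with $\gamma_k\ne0$ is the \emph{order} of that part.

Since $(\alpha+X)^{2j}$ is the square of $(\alpha+X)^j$, we have $b_{\alpha,2k}(2j)=b_{\alpha,k}(j)^2$ and $b_{\alpha,2k+1}(2j)=0$. So \eqref{eq:d1} acts on an $\alpha$-part by
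\begin{equation}\label{eq:frob}
\sum_k\gamma_kb_{\alpha,k}\ \longmapsto\ \sum_k\big(\sqrt{\gamma_{2k}}-\gamma_k\big)b_{\alpha,k}.
\end{equation}
In particular, it preserves the order whenever the order is positive. All three kinds of defect send $\alpha$-parts to $\alpha$-parts without raising the largest order. This proves (a), and shows that defects can be computed separately for each $\alpha$.

For (b), fix $\alpha$. By \eqref{eq:frob}, the $\alpha$-part of $r^\nu$ is $w_\nu b_{\alpha,0}$ with $\sqrt{w_\nu}=w_\nu$, that is, with $w_\nu\in\F_2$. Suppose $w_\emptyset=1$. Then \eqref{eq:d2} gives
\[
\alpha=\sum_{l'}\beta_{l'}w_{l'}\qquad\text{and}\qquad \alpha w_l=\sum_{l'}\beta_{l'}w_{ll'} .
\]
Independence of the $\beta_{l'}$ forces $w_{ll'}=w_lw_{l'}$, and \eqref{eq:d3} then says that $w$ solves $\varphi$. This is impossible, so every $\alpha$-part of $r^\emptyset$ is zero.

For (c), the common annihilators of the defects form an ideal containing $P$, so $P'$ divides $P$. Let $r^\circ$ be the sum of the $\alpha$-parts of $r$ over the distinct roots $\alpha$ of $P'$. Automorphisms of $\overline\K$ over $\K$ permute these parts, so $r^\circ$ takes values in $\K$. The defects of $r$ have no parts at other $\alpha$, so $r^\circ$ has the same defects as $r$. Now let $\alpha$ be a root of $P'$ of multiplicity $\mu\ge1$. If an $\alpha$-part of $r$ has order $k\ge1$, then so does the $\alpha$-part of its defect \eqref{eq:d1}, whence $k<\mu$. The same inequality holds if $k=0$. Thus $P'$ annihilates $r^\circ$.
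\end{proof}

Next we store sequences in a code, in such a way that geometric sequences need few bits and every sparse error can be converted into a short recurrence. From now on $M\ge5$ is an integer, $n$ is sufficiently large in terms of $M$, and
\[
h=n^M,\qquad B=h^M .
\]
Exponents written $O(1)$ do not depend on $M$.

\begin{prop}\label{prop:code}
There is a length $N$, a power of four with $h^M\le N\le h^{M+2}$, for which the following holds. From $\varphi$ one can compute, in time $N^{O(1)}$, a basis of a linear code $C\subseteq\F_2^N$, a linear map $\lambda:C\to\F_2$, and a Boolean circuit $\mathrm{Dec}$, such that:
\begin{enumerate}
\item[(a)] If $\varphi$ is satisfiable, some $c^\star\in C$ has $\lambda(c^\star)=1$ and Hamming weight at most $h^2$.
\item[(b)] If $\varphi$ is unsatisfiable, then $\mathrm{Dec}(c+e)=\lambda(c)$ for all $c\in C$ and all $e$ of Hamming weight less than $h^M$.
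\end{enumerate}
\end{prop}

\begin{proof}
\emph{The code.} Let $q$ be the least power of two above $10hMn$. Let $\K=\F_q(\xi)$ have degree $n$ over $\F_q$, and put $\beta_l=\xi^{l-1}$. These fields can be constructed in deterministic polynomial time~\citep{shoup}.

Let $\cP_a$ be the space of polynomials in $\K[Y_0,\dots,Y_{M-1}]$ of degree less than $ah$ in each variable, so that $\cP_a\cP_{a'}\subseteq\cP_{a+a'}$. Define a ring homomorphism to $\K[Y]$ by
\[
A^*(Y)=A(Y,Y^h,\dots,Y^{h^{M-1}}).
\]
It maps $\cP_1$ bijectively onto the polynomials of degree less than $B$. For $0\le j<8B$, fix a monomial $m_j\in\cP_8$ with $m_j^*=Y^j$. Its exponents are the base-$h$ digits of $j$, with the leading digit allowed to reach $8h-1$.

A \emph{table} is a function $T:\F_q^M\to\K$. Write $T[A]=\sum_zT(z)A(z)$. A codeword is a family of tables $(T^\nu)_{\nu\in I}$ such that, with $t^\nu_j=T^\nu[m_j]$ for $j<8B$,
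\begin{enumerate}
\item[(i)] $T^\nu[A]=0$ for all $\nu$ and all $A\in\cP_{10}$ with $A^*=0$;
\item[(ii)] all defects of $t$ vanish at the indices $j<4B$.
\end{enumerate}
Put $\lambda=t^\emptyset_0$, which lies in $\F_2$ by \eqref{eq:d1} at $j=0$. Writing each element of $\K$ as $n\log_2q$ bits in a fixed basis makes these conditions $\F_2$-linear. The number of bits is at least $h^M$ and at most
\[
3n^3q^M\log_2q\ \le\ 3n^3(20M)^Mh^{M+1}\log_2q\ \le\ h^{M+2}/4 .
\]
Pad with zeros to the next power of four. Since $\dim\cP_{10}\le q^M\le N$, Gaussian elimination finds a basis of $C$ in time $N^{O(1)}$.

\medskip\noindent\emph{Proof of (a).} Take $w$ and $\alpha$ from Example~\ref{ex:honest}. For $0\le i<M$, choose $Q_i\in\F_q[X]$ of degree less than $n$ with $Q_i(\xi)=\alpha^{h^i}$, and let $Q=(Q_0,\dots,Q_{M-1})$. For $A\in\cP_{10}$, the univariate polynomial $A(Q(X))$ has degree less than $10hMn<q$. Lagrange interpolation gives weights $\omega_p\in\K$, independent of $A$, with
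\[
A^*(\alpha)=A(Q(\xi))=\sum_{p\in\F_q}\omega_pA(Q(p)).
\]
Each $Q(p)$ lies in $\F_q^M$. So some table $T$ with at most $q$ nonzero entries satisfies $T[A]=A^*(\alpha)$ on $\cP_{10}$. The tables $T^\nu=w_\nu T$ satisfy (i) and have $t^\nu_j=w_\nu\alpha^j$. They form a codeword with $\lambda=1$ and weight at most $3n^3q\log_2q\le h^2$.

\medskip\noindent\emph{The decoder.} Given tables $Z^\nu$, do the following.
\begin{enumerate}
\item Find a nonzero $G\in\cP_1$ such that $Z^\nu[GA]=0$ for all $\nu$ and all $A\in\cP_9$ with $A^*=0$.
\item Compute $s^\nu_j$ for $j<8B$ by setting the first $\deg G^*$ terms to zero and solving the recurrence $(G^*\cdot s^\nu)_j=Z^\nu[Gm_j]$ for $j<8B-\deg G^*$.
\item Find a monic $P'$ of least degree, less than $2B$, such that $(P'\cdot D)_j=0$ for all $j<2B$ and all defects $D$ of $s$.
\item Find a tuple $r'$ annihilated by $P'$ whose defects agree with those of $s$ for $j<4B$.
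\item Output $s^\emptyset_0-(r')^\emptyset_0$.
\end{enumerate}
If a step fails or the result is not in $\F_2$, output zero. Each step is linear algebra over $\K$ or $\F_2$ in dimension $N^{O(1)}$. In step 4 the unknowns are the first $\deg P'$ terms of each sequence. So the procedure can be compiled into a circuit in time $N^{O(1)}$.

\medskip\noindent\emph{Proof of (b).} Let $Z^\nu=T^\nu+E^\nu$, where $(T^\nu)$ is a codeword and fewer than $B$ bits are in error. Fewer than $B=\dim\cP_1$ points of $\F_q^M$ lie in the support of some $E^\nu$, so a nonzero $G_0\in\cP_1$ vanishes at all of them. By (i), $G_0$ satisfies the conditions of step 1, which therefore succeeds.

The polynomial $G$ that is found need not vanish on the errors. However, subtracting (i) from its defining conditions gives
\begin{equation}\label{eq:loc}
E^\nu[GA]=0\qquad\text{for all }A\in\cP_9\text{ with }A^*=0 .
\end{equation}
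Put $v^\nu_j=E^\nu[Gm_j]$. For $j<8B-\deg G_0^*$, the polynomials $\sum_i(G_0^*)_i\,m_{i+j}$ and $G_0m_j$ lie in $\cP_9$ and have the same image under $*$. By \eqref{eq:loc},
\[
(G_0^*\cdot v^\nu)_j=E^\nu[GG_0m_j]=0 .
\]
In the same way, (i) gives $T^\nu[Gm_j]=(G^*\cdot t^\nu)_j$ for $j<8B-\deg G^*$. Hence $r=s-t$ satisfies $(G^*\cdot r^\nu)_j=v^\nu_j$ in that range.

Let $P=G_0^*G^*$, which is nonzero and has degree less than $2B$. We have shown that $(P\cdot r^\nu)_j=0$ for $j<8B-\deg P$. So the $8B$ terms of each $r^\nu$ extend to an infinite sequence annihilated by $P$, and we denote the resulting tuple again by $r$. By (ii), the defects of $r$ and $s$ agree for $j<4B$.

If $D$ is a defect of $r$ and $P'$ is any polynomial, then $P$ annihilates $P'\cdot D$, by Proposition~\ref{prop:seq}(a). Thus $P'\cdot D$ vanishes as soon as its first $2B$ terms do. Step 3 therefore finds the polynomial of Proposition~\ref{prop:seq}(c), and step 4 succeeds. Since $P'$ divides $P$, the tuple $r-r'$ is annihilated by $P$. Its defects vanish for $j<4B$, and hence everywhere. Proposition~\ref{prop:seq}(b) gives $(r')^\emptyset=r^\emptyset$, so the output is $s^\emptyset_0-r^\emptyset_0=t^\emptyset_0$.
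\end{proof}

\section{One task carries this gap to all threat sets}

If $\lambda=0$ on $C$, then $\varphi$ is visibly unsatisfiable. Otherwise we define a task $\cD_\varphi$. A bit flip should appear as a sparse perturbation for an $\ell_1$ adversary and as a dense one for an $\ell_\infty$ adversary, so we store one codeword at each level of sparsity.

Write $N=4^J$. For $0\le j\le J$, let $H_j$ be the $N\times N$ block-diagonal orthogonal matrix whose blocks are normalized Hadamard matrices of order $4^j$, with entries $\pm2^{-j}$. Draw $c_j\in C$ and $u_j\in\F_2^N$ independently and uniformly, and put
\begin{equation}\label{eq:task}
x=\Big((-1)^{u_j},\ \tfrac1h\,H_j(-1)^{u_j+c_j}\Big)_{j=0}^J,\qquad y=(-1)^{\sum_j\lambda(c_j)} .
\end{equation}
The dimension is $d=2N(J+1)$, and $h^M\le d\le h^{M+3}$. By Hoeffding's inequality, $x\notin[-1,1]^d$ with probability at most $2de^{-h^2/2}$. Let $\cD_\varphi$ be the law of $(x,y)$ conditioned on $x\in[-1,1]^d$. It can be sampled by rejection. The conditioning depends only on the vectors $u_j+c_j$, which are independent of the codewords. So the codewords remain uniform and the labels remain equally likely.

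\begin{prop}\label{prop:robust}
If $\varphi$ is unsatisfiable, a ReLU network of size $d^{O(1)}$ is robust, on the whole support of $\cD_\varphi$, to every threat set with $\rad(U)\le d^{1/2-4/M}$. Given $n$, $M$ and $d$ independent examples, such a network can be found in time $d^{O(1)}$ with probability at least $1-2^{-N}$.
\end{prop}

\begin{proof}
Let $\delta\in U$. Truncating its coordinates to $[-1,1]$ keeps it in $U$, so $\sum_i\min(\delta_i^2,1)\le\rad(U)^2$. The network first clips $x+\delta$ to $[-1,1]^d$, which gives a point within Euclidean distance $2\rad(U)$ of $x$. It then inverts the linear maps in \eqref{eq:task}. The result $z$ is within $2h\rad(U)$ of the sign vector $\bar z=((-1)^{u_j},(-1)^{u_j+c_j})_j$. Since $\rad(U)\le h^{M/2-2}$, at most
\[
16h^2\rad(U)^2\le16h^{M-2}<h^M
\]
coordinates have $|z_i-\bar z_i|>1/2$.

A continuous network cannot round $z$ exactly, so we use many thresholds. Divide $[-\frac12,\frac12]$ into $2d+1$ equal intervals. For each interval, apply to every $z_i$ the ramp that equals $-1$ to its left and $+1$ to its right. At least $d+1$ intervals have no $z_i$ in their interior. Each of those yields an exact sign vector that differs from $\bar z$ in fewer than $h^M$ places. Adding the two halves of block $j$ over $\F_2$ then gives $c_j$ with fewer than $h^M$ errors. By Proposition~\ref{prop:code}(b), a Boolean circuit recovers every $\lambda(c_j)$, and hence $y$.

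Each Boolean gate can be computed exactly on Boolean inputs by a constant number of ReLUs. Run a copy of the circuit for each interval, clip its output to $[-1,1]$, and let $f$ be the sum. Then $yf(x+\delta)\ge(d+1)-d=1$. All weights are rationals with $O(\log d)$ bits.

For learning, each example reveals a uniform codeword, and $d\ge2N$ of these span $C$ with probability at least $1-2^{-N}$. Compute a basis $\varphi'$ of the space of equations whose defects \eqref{eq:d3} vanish on $C$ for $j<4B$. This space contains the equations of $\varphi$. So $\varphi'$ is unsatisfiable and defines the same code, and we build the network from $\varphi'$.
\end{proof}

If $\varphi$ has a solution, the two classes are instead almost on top of each other.

\begin{prop}\label{prop:fragile}
Suppose $\varphi$ is satisfiable, and a verifier is sound for a threat set with $\rad(U)\ge d^{4/M}$. For every model $g$, a sample from \eqref{eq:task} satisfies both $x\in[-1,1]^d$ and $\val(g,x,y)>1/3$ with probability at most $1/2$.
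\end{prop}

\begin{proof}
Put $W=h^2$, so that $\rad(U)\ge W^2$. Some vector in $U\cap[-1,1]^d$ has squared length at least $W^4/2$. Let $a_1\ge\dots\ge a_d$ be the absolute values of its coordinates. Since $\sum_{k\le d}1/k\le1+\ln d$, there is a $k$ with
\[
ka_k^2\ \ge\ \frac{W^4}{2(1+\ln d)}\ \ge\ 16W^3 .
\]
The set $U$ contains every vector with at most $k$ nonzero coordinates, each of absolute value at most $a_k$. We have $k\ge W$ because $a_k\le1$, and $k/W\le d/W\le N$. So we can choose $j\in\{0,\dots,J\}$ with $4^j\le k/W<4^{j+1}$.

Replace $c_j$ by $c_j+c^\star$, with $c^\star$ from Proposition~\ref{prop:code}(a). This is a measure-preserving involution of the random choices in \eqref{eq:task}, and it flips $y$. It changes at most $W4^j\le k$ coordinates of $x$, each by at most
\[
2W2^{-j}\le4W^{3/2}/\sqrt k\le a_k .
\]
The change therefore lies in $U$. By \eqref{eq:sound}, at most one sample in each pair has both stated properties.
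\end{proof}

\section{No verifier improves on smoothing by a polynomial factor}

A model with certified accuracy above chance on $\cD_\varphi$ is thus evidence that $\varphi$ has no solution, however the model was obtained. We turn this observation into a proof system.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to treat rational $\eta$. There are countably many pairs $(V,\eta)$ in which $V$ is a verifier that is sound, in every large dimension, for some threat set with $\rad(U)\ge d^\eta$. List them as $(V_i,\eta_i)$. Fix $k\ge1$, and choose $M\ge k+4$ with $4/M\le\eta_i$ for all $i\le k$.

We claim that for arbitrarily large $n$ there is an unsatisfiable $\varphi$, with $\lambda\neq0$, such that every model of size at most $d^k$ has certified accuracy at most $\frac12+d^{-k}$ on $\cD_\varphi$ under each of $V_1,\dots,V_k$. Suppose not. Consider the following protocol, in which Merlin tries to convince Arthur that $\varphi$ is unsatisfiable. Systems with boundedly many variables are decided directly, and Arthur accepts at once if $\lambda=0$.
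\begin{enumerate}
\item Merlin sends an index $i\le k$ and a model $g$ of size at most $d^k$.
\item Arthur draws $d^{3k}$ samples from \eqref{eq:task} using public coins. For each sample in the cube, he sends the first coins of $d$ independent runs of $V_i$.
\item Merlin sends a proof for every run.
\item Arthur completes the runs. A sample passes if it lies in the cube and more than half of its runs accept. Arthur accepts if the fraction that pass is at least $\frac12+\frac12d^{-k}$.
\end{enumerate}
As $k$ and $M$ are fixed, this takes polynomial time. Merlin does best by maximizing the acceptance probability of each run separately. Given the samples, the runs then accept independently with probabilities $\val(g,x,y)$. By Hoeffding's inequality, except with probability $d^{3k}e^{-d/18}$, all samples in the cube of value at least $2/3$ pass, and none of value at most $1/3$ passes.

If $\varphi$ is unsatisfiable, our supposition gives Merlin a choice of $i$ and $g$ for which a sample is in the cube and certified with probability at least
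\[
\tfrac12+d^{-k}-2de^{-h^2/2}\ \ge\ \tfrac12+\tfrac34d^{-k}.
\]
Another application of Hoeffding's inequality shows that Arthur accepts with probability $1-o(1)$. If $\varphi$ is satisfiable, Proposition~\ref{prop:fragile} applies to every $i$ and $g$, and Arthur accepts with probability $o(1)$. A $\coNP$-complete language would thus lie in $\AM$, contrary to our assumption. This proves the claim.

For each $k$, choose such a $\varphi$ whose dimension $d$ exceeds all earlier ones. Let $\cD_d=\cD_\varphi$, and take $f_d$ from Proposition~\ref{prop:robust}. Part (a) holds because $M\to\infty$. Part (b) holds for $(V_i,\eta_i)$ and $c$ once $k\ge\max(i,c)$.

For the converse, suppose $\coNP\subseteq\AM$. Failure of $\ell_\infty$ robustness of a ReLU network at a rational point and radius is in $\mathsf{NP}$: guess the activation pattern and solve a linear program. Hence some verifier, sound for the $\ell_\infty$ ball of radius $1/\lceil d^{1/4}\rceil$, certifies every network wherever it is robust to that ball. The ball has $\rad(U)=\Theta(d^{1/4})$. By (a), $f_d$ would have certified accuracy one, contradicting (b).
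\end{proof}

It remains to compare the theorem with the benchmark of Proposition~\ref{prop:smooth}.

\begin{prop}\label{prop:norms}
Consider the tasks of Theorem~\ref{thm:main}, any symmetric norm in each dimension, and a rational $0<\eta\le1$. For large $d$, the network $f_d$ has robust accuracy one at radius $d^{-\eta}R$, and its smoothing has certified accuracy one at radius $d^{-\eta}\iota$. Every verifier that is sound at radius $d^{\eta}\iota$ obeys the bound of Theorem~\ref{thm:main}(b).
\end{prop}

\begin{proof}
Let $\one_k$ have $k$ coordinates equal to one and the rest zero. Averaging over permutations shows that $\|\one_k\|/k$ is non-increasing in $k$. Suppose $\|\delta\|\le d^{-\eta}R$, and $k$ coordinates of $\delta$ exceed $d^{-\eta/2}$ in absolute value. Then $\|\delta\|\ge d^{-\eta/2}kR/d$, so $k\le d^{1-\eta/2}$. This ball therefore has $\rad(U)^2\le2d^{1-\eta/2}$, and Theorem~\ref{thm:main}(a) applies.

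The network is also robust at $\ell_\infty$ radius $d^{-\eta/2}$. Proposition~\ref{prop:smooth} with $2d^{-\eta}\le\sigma\le4d^{-\eta}$ gives the second statement.

Finally, take a Euclidean unit vector of norm $\iota$. For some $k$, its $k$-th largest squared coordinate is at least $1/(k(1+\ln d))$. Hence $\|\one_k\|\le\iota\sqrt{k(1+\ln d)}$. Let $k'=\max(k,\lceil d^{\eta/2}\rceil)$. The vector $d^{\eta/4}\one_{k'}/\sqrt{k'}$ lies in the cube and has Euclidean length $d^{\eta/4}$. Its norm is at most
\[
d^{\eta/4}\sqrt{k'/k}\,\sqrt{1+\ln d}\ \iota\ \le\ d^\eta\iota .
\]
So the ball of radius $d^\eta\iota$ has $\rad(U)\ge d^{\eta/4}$, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

In every symmetric norm, then, smoothing loses a factor $O(S\sqrt{\log d})$ in radius on all tasks, and every certified defense loses a factor $S\,d^{-o(1)}$ on ours.

\section{Conclusion}

For linear classifiers in $\ell_p$, the robust radius and the certifiable radius coincide. We have shown that for general tasks they can differ by the entire factor that Gaussian smoothing loses, up to $d^{o(1)}$, even when a robust network is easy to learn. Unless $\coNP\subseteq\AM$, no choice of architecture, training procedure or efficient verifier closes this gap.

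Our tasks are algebraic, and the hard systems $\varphi$ are shown to exist without being exhibited. We make no claim about the gap on natural images. The result does imply that a guarantee polynomially better than that of smoothing must use some property of the data beyond the existence, or the learnability, of a small robust network.

\end{document}
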